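# The Limits of Sample-Adaptive Symmetry: Sharp Thresholds and a Classification of Total-Variation-Type Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent bounds of Tan, Xie, Xu and Meng for equivariant image restoration improve as a dataset-level symmetry error decreases. Those authors decrease it by giving each image its own linear conjugate of the rotation group of order $T$. We determine how far this can go, in the continuous domain, for regularizers that integrate a seminorm of the $k$th derivative. Let $T\ge3$, with $m=T/2$ for even $T$ and $m=T$ for odd $T$. For directional total variation, the error can be made exactly zero on every dataset in which each image carries less than a fraction $1-\cos(\pi/m)$ of the total. For images of equal weight this threshold is sharp. For large datasets with anisotropy at most $B$, the conjugating matrices need condition number $(2/\pi+o(1))Bm\log m$ in the worst case. For $k<m$, we then show that the worst-case relative error vanishes on large datasets only if the regularizer uses a single directional derivative or is already invariant under a conjugate group. For a single differential filter, this worst case is either zero or infinite.

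## 1. Introduction

Restoring an image from degraded measurements requires prior knowledge, and geometric symmetry is one of the most useful kinds. Equivariant networks [3] build it into the architecture. Celledoni et al. [4] linked them to variational restoration by showing that an invariant regularizer has an equivariant proximal operator. Since real data are at best approximately symmetric, later work weighs the gain from equivariance against the cost of a mismatch [5].

Tan, Xie, Xu and Meng [1] recently proposed a measure of this mismatch that does not require an invariant regularizer. For images $r_1,\dots,r_N$, a regularizer $R$, and a family $\mathcal G$ of groups $G_n=\{A_n^t\}_t$ of order $T$, they define

$$\varepsilon_{\mathcal G}=\max_{t_1,t_2}\frac1N\sum_{n=1}^N\Big(R[\pi_{A_n^{t_1}}[r_n]]-R[\pi_{A_n^{t_2}}[r_n]]\Big),\qquad \pi_A[r](x)=r(A^{-1}x).\tag{1.1}$$

They constrain the restored dataset to have error at most $\varepsilon$, so the clean data are feasible exactly when $\varepsilon\ge\varepsilon_{\mathcal G}$. Under growth, regularity and approximation assumptions, they bound the squared equivariance error by $O(\varepsilon+h^2)$ and the excess empirical risk by $O(\sqrt\varepsilon+h)$, where $h$ is the mesh size. To improve these bounds, they choose each $G_n$ separately among the conjugated rotation groups of [2]. On DIV2K this lowers (1.1) for each of five filters.

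This evidence is experimental, and we know of no earlier bound on what the choice of groups can achieve. Three questions arise. (I) How small can the error be made? (II) How distorted must the groups be? (III) For which regularizers does a small error say anything about the data? Our answers, with errors measured relative to the mean of $R$, are the following.

- **Sharp Thresholds in the Dataset Size.** For directional total variation (TV), every dataset without a dominant image admits zero error. At $T=32$, the order used for the measurements in [1], 53 images of equal TV always suffice, and 52 may not. For $N\ge2$ such images, the worst case over all $T$ is exactly $1-\sqrt{1-1/N}$ (Theorem 3.3).

- **Sharp Threshold in the Condition Number.** For the same regularizer, large even $T$, and large datasets of anisotropy at most $B$, zero error requires condition number $(1+o(1))BT\log T/\pi$ in the worst case, and this suffices (Theorem 3.5).

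- **Classification of Regularizers.** Among TV-type regularizers of order $k<m$, only the directional and the invariant ones have vanishing worst-case error. For all others, some error remains however many images are used. We also determine when it is unbounded (Theorem 4.2).

Several of our tools are classical. Attaching the seminorm $v\mapsto\int|\partial_vr|$ to a function comes from the affine Sobolev inequality [6]. Section 3 is a constrained form of approximating a disc by zonotopes [7] and uses the quantile description of lift zonoids [8]. With $N$ free segments the planar rate is $N^{-2}$, whereas here the data prescribe their horizontal extents. Section 4 uses Ornstein's non-inequality [9], as extended by Kirchheim and Kristensen [10]. It also uses a case of the dual Minkowski inequality [11], a tool from the star-body approach to regularizer design [12, 13].

Section 2 sets up the problem, Section 3 treats directional TV, and Section 4 gives the classification. Section 5 discusses the consequences for [1]. The lemmas are proved in the appendices.

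## 2. Mathematical Modeling

### 2.1. Images and Regularizers

Fix an open square $U\subset\mathbb R^2$. An *image* is a function $r\in C^\infty(\overline U)$, and $\pi_A[r]$ is defined on $AU$. This covers compactly supported images, as in the theory of [1], and averages over valid locations, as in its experiments.

Let $E_k$ be the space of homogeneous polynomials of degree $k\ge1$ on $\mathbb R^2$, on which $\pi_A$ acts as in (1.1). Write $\nabla^kr(x)\in E_k$ for the polynomial $v\mapsto\partial_v^kr(x)$. A *TV-type regularizer* is $R[r]=\int\psi(\nabla^kr)$, where $\psi$ is a nonzero seminorm on $E_k$ and the integral is over the domain of $r$. For $|\det A|=1$,

$$R[\pi_A[r]]=\int_U\psi\big(\pi_A[\nabla^kr(x)]\big)\,dx.\tag{2.1}$$

The class contains isotropic and anisotropic TV, Hessian norms, and $\int|P(\partial)r|$ for homogeneous $P$. We call $\psi$ *directional* if $\psi(M)=|M(v)|$ for some $v\neq0$, that is, if $R[r]=\int|\partial_v^kr|$.

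Fix a Euclidean norm on $E_k$. For a seminorm $\chi$, let $\|\chi\|$ be its maximum on the unit sphere. The next lemma supplies most of our extremal images.

**Lemma 2.1 (Realization).** *Let $\mu$ be a finite positive measure on $E_k$ whose support is compact and spans $E_k$. There is $c_\mu>0$ with $\int\chi\,d\mu\ge c_\mu\|\chi\|$ for all seminorms $\chi$. Moreover, for every $\gamma>0$ there is $r\in C_c^\infty(U)$ such that, for all seminorms $\chi$,*

$$(1-\gamma)\int\chi\,d\mu\le\int_U\chi(\nabla^kr)\,dx\le(1+\gamma)\int\chi\,d\mu .$$

### 2.2. Optimal Adaptive Symmetry Error

**Adaptive groups.** Let $T\ge3$, and let $S_\theta$ be the clockwise rotation by $\theta$. For an invertible matrix $D$ with condition number $\kappa(D)$, put

$$A_D(\theta)=DS_\theta D^{-1},\qquad G_D=\{A_D(2\pi t/T)\}_{t=0}^{T-1}.$$

Then $A_D(\theta)^{-1}=\cos\theta\,I+\sin\theta\,J$, where $J=DS_{-\pi/2}D^{-1}$ has operator norm $\kappa(D)$. Multiplying $D$ on the right by a rotation or a scalar changes none of these objects. By the singular value decomposition, the $G_D$ are therefore exactly the groups of [1].

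A *family* is a choice of $D_1,\dots,D_N$, with $A_n^t=A_{D_n}(2\pi t/T)$. As in the symmetry measurements of [1], the $D_n$ are free parameters. Our lower bounds thus also hold for groups predicted by any hypernetwork.

**Weights and profile.** A *dataset* $\mathcal D$ is a finite list of images with $R[r_n]>0$. Let $\bar R$ be the mean of these values, and define

$$q_n=\frac{R[r_n]}{N\bar R},\qquad \omega=\max_nq_n,\qquad f(\theta)=\frac1{N\bar R}\sum_nR[\pi_{A_{D_n}(\theta)}[r_n]].$$

By a large dataset we mean one with small $\omega$. The *profile* $f$ is $\pi$-periodic, and $f(0)=1$.

Let $m=T/2$ for even $T$ and $m=T$ for odd $T$. Modulo $\pi$, the sampled angles are the *nodes* $\theta_j=j\delta$, where $\delta=\pi/m$ and $0\le j<m$. Hence

$$\varepsilon_{\mathcal G}/\bar R=\max_jf(\theta_j)-\min_jf(\theta_j).$$

We write $\varepsilon^*(\mathcal D)$ for the infimum of this quantity over all families, and $\varepsilon_\kappa^*(\mathcal D)$ for the infimum subject to $\kappa(D_n)\le\kappa$ for all $n$.

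## 3. Symmetry Analysis of Directional Total Variation

In this section $R[r]=\int|\partial_1r|$. Other directions follow by rotating coordinates. Without loss of generality,

$$D_n=\begin{pmatrix}1&b_n\\0&\eta_n\end{pmatrix},\qquad \kappa(D_n)+\frac1{\kappa(D_n)}=\frac{1+b_n^2+\eta_n^2}{|\eta_n|}.\tag{3.1}$$

Put $\|v\|_n=(N\bar R)^{-1}\int_U|\partial_vr_n|$. By (2.1), $f=\sum_nf_n$ with

$$f_n(\theta)=\big\|(\cos\theta+b_n\sin\theta)e_1+\eta_n\sin\theta\,e_2\big\|_n .$$

We compare $f$ with $f^0=\sum_nf_n^0$, where

$$f_n^0(\theta)=q_n|\cos\theta+b_n\sin\theta|,\qquad |f_n(\theta)-f_n^0(\theta)|\le|\eta_n\sin\theta|\,\|e_2\|_n.\tag{3.2}$$

Let $s_\phi(\theta)=|\sin(\theta-\phi)|$. Writing $b_n=-\cot\phi_n$ with $\phi_n\in(0,\pi)$ gives $f_n^0=a_ns_{\phi_n}$, where $a_n=q_n/\sin\phi_n$. Each $f_n$ is an integral of absolute values of sinusoids, so it is a nonnegative mixture of the functions $s_\phi$.

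### 3.1. Analysis with Unrestricted Groups

Let $d$ denote distance modulo $\pi$. For a $\pi$-periodic function $g$, define

$$\lambda_j(g)=\frac{g(\theta_j-\delta)+g(\theta_j+\delta)-2\cos\delta\;g(\theta_j)}{2\sin\delta},\qquad \lambda_*=\frac{1-\cos\delta}{\sin\delta}.$$

**Lemma 3.1 (Node Coefficients).**

1. *We have $\lambda_j(s_{\theta_i})=\mathbf 1_{i=j}$ and $g(0)=\sum_j\lambda_j(g)\sin\theta_j$. Also, $g=1$ at all nodes if and only if $\lambda_j(g)=\lambda_*$ for all $j$.*
2. *Each $\lambda_j(s_\phi)$ is nonnegative, and vanishes unless $d(\phi,\theta_j)<\delta$. Moreover, $1\le\sum_j\lambda_j(s_\phi)\le1/\cos(\delta/2)$.*
3. *If $g$ is a nonnegative mixture of the $s_{\phi'}$ and $d(\phi,\theta_i)\ge\delta$, then $0\le\lambda_i(g)\le g(\phi)/\sin d(\phi,\theta_i)$.*

**Lemma 3.2 (Prescribing the Coefficients).** *Let $p\ge\omega$. Fix disjoint nonempty initial and final runs of the list of images, with total weights $W_-,W_+\le p$. Consider the vectors $y\in[0,\infty)^m$ satisfying*

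$$\sum_jy_j\sin\theta_j=1\tag{3.3}$$

*and $y_j\sin\theta_j\ge p$ for $j\ge1$. On this set there is a continuous map $y\mapsto(b_n)$ such that $\lambda_j(f^0)=y_j$ for all $j$ and $|b_n|\le\cot\delta+y_0/(2\min W_\pm)$ for all $n$.*

**Theorem 3.3 (Sharp Thresholds in the Dataset Size).** *Let $R$ be directional TV and $T\ge3$.*

*(a) If $\omega<1-\cos(\pi/m)$, then some family has $\varepsilon_{\mathcal G}=0$.*

*(b) Every dataset satisfies $\varepsilon^*\le1-\sqrt{1-\omega}$.*

*(c) Let $\mathcal D$ consist of $N\ge2$ copies of a nonconstant image that depends only on $x_1$, so that $\omega=1/N$. If $\omega>1-\cos(\pi/m)$, then $\varepsilon^*>0$. In all cases, $\varepsilon^*\ge1-\sqrt{1-\omega}-2\pi/m$.*

*Proof.* (a) Choose $\tau\in(0,1)$ with $p:=(1-\tau)\lambda_*\sin\delta\ge\omega$. Let $\mathcal K$ be the set of $y$ satisfying (3.3) and $|y_j-\lambda_*|\le\tau\lambda_*$ for all $j$. It is compact and convex, and it contains $(\lambda_*,\dots,\lambda_*)$.

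For $y\in\mathcal K$, take $(b_n)$ from Lemma 3.2 with the runs $\{1\}$ and $\{N\}$, and set every $\eta_n=\eta>0$. Define the continuous map

$$\Theta(y)_j=\lambda_*-\lambda_j(f-f^0).\tag{3.4}$$

Since $f(0)=f^0(0)$, Lemma 3.1(1) shows that $\Theta(y)$ satisfies (3.3). For small $\eta$, (3.2) gives $|\lambda_j(f-f^0)|\le\tau\lambda_*/2$ on all of $\mathcal K$. Thus $\Theta$ maps $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point. There $\lambda_j(f)=y_j+\lambda_j(f-f^0)=\lambda_*$ for all $j$, so $f=1$ at every node.

(b) Put $\alpha_n=\arccos(1-2\sum_{i\le n}q_i)$ and $z_n=(\cos\alpha_n,\sin\alpha_n)$ for $0\le n\le N$. Define $b_n$ by $z_{n-1}-z_n=2q_n(1,b_n)$. The polygon with vertices $\pm z_n$ is the Minkowski sum of the segments $[-q_n(1,b_n),q_n(1,b_n)]$, so its support function is $f^0$.

This polygon is inscribed in the unit circle. Its inradius is $\min_n\cos(\Delta_n/2)$, where $\Delta_n=\alpha_n-\alpha_{n-1}$. Since

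$$q_n=\sin\frac{\alpha_{n-1}+\alpha_n}2\,\sin\frac{\Delta_n}2\ge\sin^2\frac{\Delta_n}2,$$

we get $\sqrt{1-\omega}\le f^0\le1$. Now let all $\eta_n\to0$.

(c) Here $f=f^0$ for every family. Replacing $\theta$ by $-\theta$ if necessary, we may assume that the mean $\bar b$ of the $b_n$ is at most zero. Any choice of signs gives a sinusoid $L(\theta)=\omega\sum_n\pm(\cos\theta+b_n\sin\theta)$ with $|L|\le f$.

Suppose that the relative error is $\epsilon<1-\cos\delta$. Then $f(\delta)>\cos\delta+\bar b\sin\delta$, so some term is negative at $\delta$. Choose the signs so that $L(\delta)=f(\delta)$. Then $L(0)\le1-2\omega$, and

$$1+\epsilon\ge L(2\delta)=2\cos\delta\,L(\delta)-L(0)\ge2(1-\epsilon)\cos\delta-1+2\omega .$$

Hence $3\epsilon\ge2(\omega-1+\cos\delta)$, which proves the first claim.

For the second, let $M=\max_\theta f\ge1$, and define $\phi\in(0,\pi/2]$ by $-\cot\phi=\min_nb_n$. At $\phi$ all terms are nonnegative and one vanishes. Thus $u:=f(\phi)=\cos\phi+\bar b\sin\phi\le\cos\phi$.

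Give that one term a minus sign and all others a plus sign. Then $L(0)=1-2\omega$, $L(\phi)=u$, and $|L'(\phi)|\le\sqrt{M^2-u^2}$. Therefore

$$1-2\omega=u\cos\phi-L'(\phi)\sin\phi\ge u^2-\sqrt{(M^2-u^2)(1-u^2)}\ge2u^2-\tfrac12(M^2+1).$$

Put $\Delta=M-u$, so that $u\ge1-\Delta$. If $\Delta\le3/4$, the last expression with $M=u+\Delta$ is increasing in $u$ on $[1-\Delta,\infty)$. It follows that $1-\omega\ge(1-\Delta)^2$. So $\Delta\ge1-\sqrt{1-\omega}$, and this also holds when $\Delta>3/4$ because $\omega\le1/2$.

Finally, $f$ is a seminorm restricted to the circle, so it is $M$-Lipschitz, and $M\le1+\Delta$. Its oscillation over the nodes is thus at least $\Delta-(1+\Delta)\delta$. This gives the claim for $\delta<1$, and for $\delta\ge1$ the claim is trivial. ∎

The groups in (a) are assigned essentially by position in an arbitrarily ordered list. They need not reflect any symmetry of the images.

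The stripe images in (c) are not compactly supported. Under any fixed bound on the condition numbers, Lemma 2.1 replaces them by compactly supported images with arbitrarily small loss.

Exact vanishing also survives the passage to finite filters. Let $\nu$ be an odd, compactly supported, finite signed measure with $\int z\,d\nu(z)=e_1$. Put

$$R_h[r]=\frac1h\int\Big|\int r(x+hz)\,d\nu(z)\Big|\,dx .$$

Up to scaling and translation, this includes the forward difference, Sobel and Prewitt filters.

**Corollary 3.4 (Finite Filters).** *Let a dataset of compactly supported images satisfy the hypothesis of Theorem 3.3(a). For all sufficiently small $h$, depending on the dataset, some family has zero error for $R_h$.*

*Proof.* Keep $\mathcal K$ and $\eta$ from the proof of (a). The profile $f_h$ of $R_h$ is continuous in $y$ and satisfies $f_h(0)=1$. It is $\pi$-periodic because $\nu$ is odd. By Taylor's theorem, $f_h\to f$ uniformly over $\mathcal K$. So for small $h$, (3.4) with $f_h$ in place of $f$ still maps $\mathcal K$ into itself. ∎

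### 3.2. Analysis with Bounded Condition Number

The preceding constructions take $\eta_n$ small without regard to conditioning. We now determine how much distortion is needed. For $B\ge1$, say that a dataset has *anisotropy at most $B$* if $\int|\partial_2r_n|\le B\int|\partial_1r_n|$ for every $n$.

**Theorem 3.5 (Sharp Threshold in the Condition Number).** *Let $R$ be directional TV. For every $\beta\in(0,1)$ there are $c,m_0>0$ such that the following holds for all $m\ge m_0$ and $B\ge1$, with $\kappa_0=\frac2\pi Bm\log m$.*

*(a) Every dataset with anisotropy at most $B$ and $\omega\le c/m^2$ has a family with $\varepsilon_{\mathcal G}=0$ and all $\kappa(D_n)\le(1+\beta)\kappa_0$.*

*(b) There is a compactly supported image of anisotropy at most $B$ such that any number of copies of it satisfy $\varepsilon^*_{(1-\beta)\kappa_0}\ge c/m^2$.*

*Proof.* Choose $\tau\in(0,1/5)$ with $\frac{1+\tau}{1-2\tau}<1+\beta$ and $\frac{1-\tau}{1+\tau}>1-\beta$. Set

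$$c=\frac\tau2,\qquad p=\tau(1-\cos\delta)\ge\frac{2\tau}{m^2},\qquad \Sigma_m=\sum_{j=1}^{m-1}\frac1{\sin\theta_j}=\frac2\pi m\log m+O(m).$$

Below, $C$ denotes constants that depend only on $\tau$.

(a) Let $\mathcal K$ be the set of $y$ satisfying (3.3) and $\tau\lambda_*\le y_j\le(1+\tau)\lambda_*$ for all $j$. Since $\omega\le p/2$, for large $m$ there are disjoint initial and final runs with weights in $[p/2,p]$. Lemma 3.2 then gives $b_n(y)$ with $1/\sin\phi_n\le Cm$. Put

$$\alpha=\frac{1-2\tau}{(1+\tau)B\Sigma_m},\qquad \eta_n=\frac{\alpha}{\sin^2\phi_n}.$$

By (3.1), $\kappa(D_n)\le\alpha^{-1}(1+C\alpha^2m^2)\le(1+\beta)\kappa_0$ for large $m$. By (3.2),

$$|f_n(\theta)-f_n^0(\theta)|\le\alpha Ba_n\frac{|\sin\theta|}{\sin\phi_n}.\tag{3.5}$$

It remains to show that the map (3.4) preserves $\mathcal K$. Fix a node $\theta_i$ and put $d_n=d(\phi_n,\theta_i)$. We use the inequality $a_n\le\sum_j\lambda_j(f_n^0)$ from Lemma 3.1(2), in which only nodes closer than $\delta$ to $\phi_n$ contribute.

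*Images with $d_n<2\delta$.* These contribute to at most five nodes, so their $a_n$ sum to at most $5(1+\tau)\lambda_*$. At the three angles defining $\lambda_i$, we have $|\sin\theta|\le\sin\phi_n+3\delta\le C\sin\phi_n$. By (3.5), their total contribution to $\lambda_i(f-f^0)$ has absolute value at most $C\alpha Bm\lambda_*$. For large $m$ this is at most $\tau\lambda_*$.

*Images with $d_n\ge2\delta$.* Here $\lambda_i(f_n^0)=0$. Lemma 3.1(3) and (3.5) give

$$0\le\lambda_i(f_n)\le\frac{f_n(\phi_n)}{\sin d_n}\le\frac{\alpha Ba_n}{\sin d_n}.$$

If such an image contributes to a node at distance $l\delta$ from $\theta_i$, then $l\ge2$ and $d_n\ge(l-1)\delta$. Summing over these images gives $\sum a_n/\sin d_n\le(1+\tau)\lambda_*\Sigma_m$. Their total contribution therefore lies in $[0,(1-2\tau)\lambda_*]$.

Together, the two cases give $-\tau\lambda_*\le\lambda_i(f-f^0)\le(1-\tau)\lambda_*$. So $\Theta(\mathcal K)\subset\mathcal K$, and a fixed point has zero error as before.

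(b) Apply Lemma 2.1 with $k=1$ to two point masses at the coordinate forms, of mass $1$ and slightly less than $B$. This gives an image of anisotropy at most $B$ for which $\int|\partial_vr|$ approximates $|v_1|+B|v_2|$ with arbitrarily small relative error, uniformly in $v$. For copies of this image and any family, $f$ is then relatively close to

$$g=f^0+\sigma s_0,\qquad \sigma=B\sum_nq_n|\eta_n| .$$

Fix the accuracy so that $|f-1|\le p/4$ at an angle implies $|g-1|\le p/2$ there.

Suppose that a family with all $\kappa(D_n)\le\kappa$ has relative error at most $p/4$. Then $|\lambda_j(g)-\lambda_*|\le p/\sin\delta=\tau\lambda_*$ for all $j$. By Lemma 3.1, $\lambda_0(g)\ge\sigma$, and $\lambda_j(g)=\lambda_j(f^0)$ for $j\ge1$. Using (3.1) and then Lemma 3.1(2),

$$(1+\tau)\lambda_*\ge\sigma\ge\frac B{\kappa+1}\sum_n\frac{a_n}{\sin\phi_n}\ge\frac{B\cos(\delta/2)}{\kappa+1}\sum_{j=1}^{m-1}\frac{(1-\tau)\lambda_*}{\sin\theta_j+\delta}.$$

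Since $\sum_{j\ge1}(\sin\theta_j+\delta)^{-1}=\Sigma_m-O(m)$, this forces $\kappa>(1-\beta)\kappa_0$ for large $m$. As $p/4\ge c/m^2$, the claim follows. ∎

The two thresholds combine into one rate.

**Corollary 3.6 (Joint Rate).** *Let $R$ be directional TV, $N\ge2$, $B\ge1$ and $K=\kappa/B\ge2$. Over all $T\ge3$ and all datasets with anisotropy at most $B$ and $\omega\le1/N$, we have, up to absolute constants,*

$$\sup\varepsilon^*_\kappa\asymp\frac1N+\Big(\frac{\log K}K\Big)^2 .$$

*Proof.* Take $\beta=1/2$ and assume $m_0\ge3$. The lower bounds follow from Theorem 3.3(c) with $T\to\infty$, and from Theorem 3.5(b) with the least $m\ge m_0$ such that $m\log m\ge\pi K$.

For the upper bound, let $m'$ be the largest integer $m'\ge m_0$ with $m'^2\le cN$ and $3m'\log m'\le\pi K$. Theorem 3.5(a) gives matrices whose profile equals $1$ at all multiples of $\delta'=\pi/m'$. The profile does not depend on $T$. Being a seminorm on the circle, it satisfies

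$$f(\theta)\sin(\theta''-\theta')\le f(\theta')\sin(\theta''-\theta)+f(\theta'')\sin(\theta-\theta')$$

for $\theta'\le\theta\le\theta''<\theta'+\pi$. Taking two of these angles to be consecutive multiples of $\delta'$ gives $\cos(3\delta'/2)\le f\le1/\cos(\delta'/2)$ everywhere. The error is thus $O(m'^{-2})$, which has the stated order.

If no such $m'$ exists, the stated rate is bounded below by a constant. The choice $b_n=0$, $\eta_n=1/B$ then suffices, since it gives $f\le\sqrt2$. ∎

## 4. Symmetry Analysis of General Regularizers

### 4.1. Classification of TV-Type Regularizers

To find out which regularizers behave like directional TV, define the worst-case error on large datasets by

$$\mathcal E_T(R)=\lim_{s\downarrow0}\ \sup\{\varepsilon^*(\mathcal D):\omega(\mathcal D)\le s\}.$$

Section 3 relied on ill-conditioned groups along which $R$ stays bounded. The next lemma shows that this is special to directional seminorms.

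**Lemma 4.1 (Coercivity).** *Let $k<m$, and let $\psi$ be nonzero and not directional. There is $c>0$ such that $\max_{A\in G_D}\|\psi\circ\pi_A\|\ge c\,\kappa(D)$ for all $D$.*

**Theorem 4.2 (Classification).** *Let $R$ be a TV-type regularizer with seminorm $\psi$ and order $k<m$.*

*(a) If $\psi$ is invariant under some $G_D$, then $\varepsilon^*=0$ for every dataset. If $\psi$ is directional, then $\varepsilon^*\le C_{k,T}\,\omega$ for every dataset. In both cases $\mathcal E_T(R)=0$.*

*(b) If neither holds but $\ker\psi$ is invariant under some $G_D$, then $0<\mathcal E_T(R)<\infty$.*

*(c) In all remaining cases, $\mathcal E_T(R)=\infty$.*

*The lower bounds in (b) and (c) come from copies of a single compactly supported image, and are independent of the number of copies.*

*Proof.* **Upper bounds.** If $\psi$ is $G_D$-invariant, take all $D_n=D$. If only $\ker\psi$ is invariant, then $\psi\circ\pi_A\le C\psi$ for $A\in G_D$. The same family then has $f\le C$ at the nodes, so $\mathcal E_T(R)<\infty$.

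If $\psi$ is directional, we may take $v=e_1$ and use the matrices (3.1). As all $\eta_n\to0$, the profile tends to $\sum_nq_n|\cos\theta+b_n\sin\theta|^k$.

Put $\vartheta_j=(j-\frac12)\delta$ for $1\le j\le m$, and $Z=\sum_j\sin^k\vartheta_j$. Cut the list into $m$ runs whose weights are within $\omega$ of $\sin^k\vartheta_j/Z$, and take $b_n=-\cot\vartheta_j$ on the $j$th run. The limiting profile is then within $\omega\sum_j\sin^{-k}\vartheta_j$ of $Z^{-1}\sum_j|\sin(\vartheta_j-\theta)|^k$. The latter function is $\delta$-periodic, so it equals $1$ at every node.

**Lower bounds.** Assume that $\psi$ is neither directional nor invariant under any $G_D$. Let $W$ be a complement of $\ker\psi$ in $E_k$, and let $\mathcal B=\{M\in W:\psi(M)\le1\}$. Let $\mu_0$ be Lebesgue measure on $\mathcal B$, scaled so that $\int\psi\,d\mu_0=1$. Let $\mu_1$ be the sum of unit masses at a basis of $\ker\psi$. Define

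$$H_i(J)=\frac1T\sum_{A\in G_D}\int\psi(\pi_A[M])\,d\mu_i(M),\qquad i=0,1 .$$

These are continuous functions of $J$ on the closed set $\{J^2=-I\}$. The support of $\mu_0+\mu_1$ spans $E_k$, so Lemmas 2.1 and 4.1 give $H_0+H_1\ge c\|J\|$.

We claim that $H_1(J)=0$ implies $H_0(J)>1$. Indeed, $H_1(J)=0$ says that $G_D$ preserves $\ker\psi$. Each $A\in G_D$ then induces a linear map $\bar A$ on $W\cong E_k/\ker\psi$. This map has finite order, so it preserves volume, and

$$\int_{\bar A\mathcal B}\psi-\int_{\mathcal B}\psi=\int_{\bar A\mathcal B\setminus\mathcal B}(\psi-1)+\int_{\mathcal B\setminus\bar A\mathcal B}(1-\psi)\ge0 .$$

Equality forces $\bar A\mathcal B=\mathcal B$, that is, $\psi\circ\pi_A=\psi$. By assumption this fails for some $A\in G_D$, which proves the claim.

For $L\ge1$, let $J_L$ minimize $H_0+LH_1$, with minimum value $\Gamma_L$. Put $\Gamma=\lim_{L\to\infty}\Gamma_L$. If $\Gamma<\infty$, the $J_L$ are bounded, and any limit point $J$ has $H_1(J)=0$ and $H_0(J)\le\Gamma$. Hence $\Gamma>1$ in case (b). In case (c) no such $J$ exists, so $\Gamma=\infty$.

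Now apply Lemma 2.1 to $\mu_0+L\mu_1$, obtaining an image $r$. For every $D$,

$$1-\gamma\le R[r]\le1+\gamma,\qquad \frac1T\sum_{A\in G_D}R[\pi_A[r]]\ge(1-\gamma)\Gamma_L .$$

For any number of copies of $r$ and any family, the mean of $f$ over the sampled angles is at least $\frac{1-\gamma}{1+\gamma}\Gamma_L$. Since $f(0)=1$, we get $\varepsilon^*\ge\frac{1-\gamma}{1+\gamma}\Gamma_L-1$. Letting $\gamma\to0$ and $L\to\infty$ gives $\mathcal E_T(R)\ge\Gamma-1$. ∎

For a single filter, the intermediate case disappears.

**Corollary 4.3 (Zero or Infinity).** *Let $R[r]=\int|P(\partial)r|$, where $P\ne0$ is a real homogeneous polynomial of degree $1\le k<m$. If $P$ is a multiple of a power of a linear form or of a definite quadratic form, then $\mathcal E_T(R)=0$. Otherwise $\mathcal E_T(R)=\infty$.*

*Proof.* Here $\ker\psi$ is a hyperplane. If $A=A_D(2\pi/T)$ preserves it, then $P\circ A^{-\top}$ is a real multiple of $P$. The multiple is $\pm1$ because $A$ has finite order. So $\psi$ itself is invariant, and case (b) cannot occur.

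To identify these $P$, choose a complex coordinate $z$ in which $A^{-\top}$ is multiplication by $e^{2\pi i/T}$. Write $P=\sum_jc_jz^j\bar z^{k-j}$. If $c_j\ne0$, then $e^{2\pi i(2j-k)/T}=\pm1$, so $m$ divides $2j-k$. As $k<m$, we have $2j=k$, and $P$ is a multiple of $(|z|^2)^{k/2}$.

Conversely, each definite quadratic form is invariant under a conjugate of the rotation group. Powers of linear forms are the directional case. ∎

### 4.2. First-Order and Quadratic Regularizers

At first order, the largest possible error can be computed exactly.

**Proposition 4.4 (Sharp First-Order Constant).** *If $k=1$ and $\psi$ is a norm, then one fixed group achieves $\varepsilon_{\mathcal G}\le(\sqrt2-1)\bar R$ on every dataset. For $R[r]=\int(|\partial_1r|+|\partial_2r|)$ and $8\mid T$, we have $\mathcal E_T(R)=\sqrt2-1$.*

*Proof.* By John's theorem [14], every planar norm satisfies $\psi_0\le\psi\le\sqrt2\,\psi_0$ for some Euclidean norm $\psi_0$. A group $G_D$ preserving $\psi_0$ gives $\max_jf(\theta_j)\le\sqrt2\min_jf(\theta_j)$. The minimum is at most $1$, which proves the first claim.

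For the second, apply Lemma 2.1 to unit masses at the two coordinate forms. Up to a factor $1\pm\gamma$,

$$R[\pi_A[r]]=|a|+|b|+|c|+|d|,\qquad A^{-1}=\begin{pmatrix}a&b\\c&d\end{pmatrix}.$$

This is $2$ at $A=I$. For $A=A_D(\pi/4)$ we have $a+d=\sqrt2$ and $bc=ad-1\le-\frac12$. So $|b|+|c|\ge\sqrt2$, and the sum is at least $2\sqrt2$ for every $D$. ∎

For anisotropic TV, adaptivity therefore gains nothing in the worst case, although it removes the error of either summand taken alone.

A lower bound also holds for the smooth quadratic convolution regularizers allowed in [1], with no fine-mesh limit.

**Proposition 4.5 (Quadratic Regularizers).** *Let $R[r]=\|k^R*r\|_2^2$ with $0\ne k^R\in C_c^\infty(U)$, and suppose that $R$ is invariant under no $G_D$. Then there is $c>0$ such that any number of copies of $r=k^R$ satisfy $\varepsilon^*\ge c$.*

*Proof.* Put $g=|\widehat{k^R}|^2$ and $A=A_D(2\pi/T)$. By Plancherel's theorem,

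$$R[\pi_A[r]]/R[r]=\langle g,g\circ A^\top\rangle/\|g\|_2^2 .$$

This is less than $1$, since equality in Cauchy–Schwarz would give $g\circ A^\top=g$ and make $R$ invariant.

The ratio is continuous in $J$, and it tends to $0$ as $\|J\|\to\infty$. To see the latter, approximate $g$ in $L^2$ by a bounded function supported in a disc $V$, and note that the area of $V\cap A^{-\top}V$ tends to zero. The ratio is therefore at most some $1-c$, and $f(2\pi/T)\le1-c$ for every family. ∎

## 5. Discussion

**Consequences for the bounds.** The number $\bar R\varepsilon^*$ is the infimum of the tolerances at which the model of [1] admits the clean data. For directional TV, Theorem 3.3 removes the $\varepsilon$-terms from the bounds, whatever the images show, provided $\omega$ is small. The other assumptions of [1] must then hold for the distorted groups, and Theorem 3.5 measures that distortion. In cases (b) and (c) of Theorem 4.2, there are arbitrarily large datasets on which no choice of groups removes these terms. None of this contradicts the theorems of [1].

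**Consequences for symmetry measurement.** Read as single kernels, the five filters in Table 1 of [1] have leading terms $\partial_1$ (TV, Sobel, Prewitt), $\partial_1^2$ (second-order TV), and the Laplacian. All lie in the zero case of Corollary 4.3. In the continuous model, a small optimized error for any one of them is therefore no evidence of symmetry in a large dataset.

For example, take $T=32$ and any $L>0$. Theorem 4.2 gives an image such that $N\ge53$ copies of it have:

- $\varepsilon^*=0$ for $\partial_1$ and for the Laplacian;
- $\varepsilon^*=O(1/N)$ for $\partial_1^2$;
- $\varepsilon^*\ge L$ for $\partial_1\partial_2$.

The mixed derivative and anisotropic TV are simple tests that a large dataset can fail.

**Scope.** Apart from Corollary 3.4 and Proposition 4.5, our results concern continuous TV-type regularizers. Photographs at native resolution need not lie in the fine-mesh regime, and gradient descent need not find the optimal family. We ran no experiments, and we make no claim about the restoration gains reported in [1].

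## 6. Conclusions

For TV-type regularizers of order $k<m$, sample-adaptive groups drive the symmetry error to zero on all large datasets in just two situations. Either the regularizer is already invariant under a conjugate group, or it measures a single directional derivative. For directional TV we found the exact number of equally weighted images that this requires, and the asymptotically exact condition number. The corresponding classification for non-quadratic filters at a fixed mesh size is left open.

## Appendix A. Proof of Lemma 2.1

Let $\mathcal C$ be the space of continuous functions $F:E_k\to\mathbb R$ with $F(tM)=|t|F(M)$ for all real $t$, normed by the maximum of $|F|$ on the unit sphere. We use the following form of Ornstein's non-inequality.

**Theorem (Kirchheim and Kristensen [10]).** *If $F\in\mathcal C$ satisfies $\int F(\nabla^kr)\,dx\ge0$ for all $r\in C_c^\infty(\mathbb R^2)$, then $F\ge0$.*

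The seminorms with $\|\chi\|=1$ are 1-Lipschitz, so they form a compact set $\mathcal S\subset\mathcal C$. The functional $\chi\mapsto\int\chi\,d\mu$ is continuous, and it is positive on $\mathcal S$ because the support of $\mu$ spans $E_k$. This gives $c_\mu$.

The functionals $\ell_r(F)=\int F(\nabla^kr)$ form a convex cone, since amplitudes can be scaled and translates with disjoint supports can be added. The rescaling $r\mapsto s^{k-2}r(\cdot/s)$ leaves $\ell_r$ unchanged, so we may require $r\in C_c^\infty(U)$.

If $\mu$ lay outside the weak\* closure of this cone, Hahn–Banach would give $F\in\mathcal C$ with all $\ell_r(F)\ge0$ and $\int F\,d\mu<0$. This contradicts the theorem.

So, given $\gamma'\in(0,1)$, some $\ell_r$ is within $\gamma'$ of $\mu$ on a finite $\gamma'$-net of $\mathcal S$ that contains the Euclidean norm. Both functionals are positive, so their norms equal their values at the Euclidean norm, and these are bounded independently of $\gamma'$. They therefore differ by $O(\gamma')$ on all of $\mathcal S$. Choose $\gamma'$ to make this difference at most $\gamma c_\mu$. ∎

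## Appendix B. Proof of Lemma 3.1

(1) The functional $\lambda_j$ vanishes on any function that agrees with a sinusoid $a\cos\theta+b\sin\theta$ on $[\theta_j-\delta,\theta_j+\delta]$. This applies to $s_{\theta_i}$ for $i\ne j$, and $\lambda_j(s_{\theta_j})=1$ by direct computation. So the $s_{\theta_j}$ form a basis of the functions on the nodes, with dual basis $\lambda_j$. Evaluating the expansion of $g$ at $0$ gives the formula for $g(0)$. The constant function $1$ has all coefficients equal to $\lambda_*$.

(2) Let $\phi\in[\theta_j,\theta_{j+1}]$. Then

$$\sin\delta\,\sin(\theta-\phi)=\sin(\theta_{j+1}-\phi)\sin(\theta-\theta_j)+\sin(\phi-\theta_j)\sin(\theta-\theta_{j+1}).$$

For $\theta\notin(\theta_j,\theta_{j+1})$ modulo $\pi$, the two terms do not have opposite signs. For these $\theta$,

$$s_\phi(\theta)=\frac{\sin(\theta_{j+1}-\phi)}{\sin\delta}\,s_{\theta_j}(\theta)+\frac{\sin(\phi-\theta_j)}{\sin\delta}\,s_{\theta_{j+1}}(\theta).\tag{B.1}$$

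This covers all nodes, so the two fractions are the only possibly nonzero coefficients of $s_\phi$. Their sum is $\cos(\phi-\theta_j-\delta/2)/\cos(\delta/2)$, which lies in the stated range.

(3) By linearity it suffices to treat $g=s_{\phi'}$. If $\lambda_i(g)>0$, then $\phi'$ lies in an arc between consecutive nodes that has $\theta_i$ as an endpoint. The angle $\phi$ is outside the interior of this arc. So (B.1) gives $g(\phi)\ge\lambda_i(g)\,s_{\theta_i}(\phi)$. ∎

## Appendix C. Proof of Lemma 3.2

Put $x_j=-\cot\theta_j$ for $1\le j<m$. Let $Q$ be the increasing step function on $[0,1]$ that equals $x_j$ on an interval of length $y_j\sin\theta_j$. Cut $[0,1]$ into consecutive intervals $I_n$ of lengths $q_n$. Let $\tilde b_n$ be the mean of $Q$ on $I_n$, which is continuous in $y$.

Since $q_n\le p$, the function $Q$ takes at most two consecutive values on $I_n$, up to a null set. At every node $\theta_i$, the map $b\mapsto|\cos\theta_i+b\sin\theta_i|$ is affine between consecutive $x_j$. Hence

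$$\sum_nq_n|\cos\theta_i+\tilde b_n\sin\theta_i|=\int_0^1|\cos\theta_i+Q(u)\sin\theta_i|\,du=\sum_{j\ge1}y_j\,s_{\theta_j}(\theta_i).$$

Because $W_\pm\le p$, we have $\tilde b_n=x_1$ on the initial run and $\tilde b_n=x_{m-1}$ on the final run. Set $b_n=x_1-y_0/(2W_-)$ on the first, $b_n=x_{m-1}+y_0/(2W_+)$ on the second, and $b_n=\tilde b_n$ elsewhere.

Both shifts move away from every $x_j$, so together they add exactly $y_0\sin\theta_i$ at the node $\theta_i$. Thus $f^0=\sum_{j\ge0}y_js_{\theta_j}$ at all nodes, which gives $\lambda_j(f^0)=y_j$. The bound on $|b_n|$ follows from $|x_j|\le\cot\delta$. ∎

## References

[1] F. Tan, Q. Xie, Z. Xu, and D. Meng, *Aligning network equivariance with data symmetry: A theoretical framework and adaptive approach for image restoration*, arXiv:2605.13744, 2026.

[2] F. Tan, H. Yang, Q. Duan, K. Ye, Q. Xie, and D. Meng, *Image-to-image translation framework embedded with rotation symmetry priors*, arXiv:2604.12805, 2026.

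[3] T. Cohen and M. Welling, *Group equivariant convolutional networks*, ICML, 2016.

[4] E. Celledoni, M. J. Ehrhardt, C. Etmann, B. Owren, C.-B. Schönlieb, and F. Sherry, *Equivariant neural networks for inverse problems*, Inverse Problems, 37 (2021).

[5] M. Petrache and S. Trivedi, *Approximation-generalization trade-offs under (approximate) group equivariance*, NeurIPS, 2023.

[6] G. Zhang, *The affine Sobolev inequality*, J. Differential Geom., 53 (1999).

[7] J. Bourgain, J. Lindenstrauss, and V. Milman, *Approximation of zonoids by zonotopes*, Acta Math., 162 (1989).

[8] G. Koshevoy and K. Mosler, *Lift zonoids, random convex hulls and the variability of random vectors*, Bernoulli, 4 (1998).

[9] D. Ornstein, *A non-inequality for differential operators in the $L_1$ norm*, Arch. Ration. Mech. Anal., 11 (1962).

[10] B. Kirchheim and J. Kristensen, *On rank one convex functions that are homogeneous of degree one*, Arch. Ration. Mech. Anal., 221 (2016).

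[11] E. Lutwak, *Dual mixed volumes*, Pacific J. Math., 58 (1975).

[12] O. Leong, E. O'Reilly, Y. S. Soh, and V. Chandrasekaran, *Optimal regularization for a data source*, Found. Comput. Math., 2025.

[13] C. Newman and O. Leong, *The geometry of anisotropic dilation for optimal regularization*, arXiv:2610.09310, 2026.

[14] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, 1948.
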